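\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\res}{\widehat{\bm{\varepsilon}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ao}{A^{\circ}}
\newcommand{\pto}{\overset{\PP}{\longrightarrow}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Oracle Property for\\ Realized Regularized Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

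\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the oracle property of the penalized spline estimator proposed by \citet{ky} for regressions among It\^o semimartingales with many candidate covariates. The proof consists of an approximation step, one exponential moment bound that covers all submodels, and a rounding argument for the truncated $\ell_1$-penalty. It needs no preliminary consistency theorem, no analysis of local optimality, and no classification of wrong models. The original statement lacks one tuning condition and is false without it: the effective penalty level must dominate $\sqrt{\Delta_nK_n}$, where $\Delta_n$ is the sampling interval and $K_n$ the spline dimension. We show that this condition is both necessary and sufficient. The theorem is thus obtained for exactly those of the original tuning sequences for which it is true, over the full range of dimensions and under weaker assumptions on the processes.

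\medskip
\noindent\textbf{JEL Classifications:} C14, C22, C58

\medskip
\noindent\textbf{Keywords:} high-frequency regressions, oracle property, truncated $\ell_1$-penalty, randomized rounding, martingale concentration
\end{abstract}

\section{Introduction}

Asset pricing offers far more candidate factors than any single asset is likely to load on \citep{cochrane}, and many of them are now observed within the trading day. Choosing among them is harder than in a static regression because the loadings move over time. \citet{ky}, henceforth KY, expand each loading in a spline basis and penalize each block of coefficients with the truncated $\ell_1$-penalty (TLP) of \citet{spz}. Their main result on model selection, Theorem~5, is an oracle property in the sense of \citet{fanli}: with probability tending to one, the global minimizer of the penalized criterion is the least-squares fit on the relevant covariates. This paper gives a short proof of that property.

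The argument of KY has several layers. It draws on their consistency theorem and on estimates from the proof of their central limit theorem. It then verifies the Karush--Kuhn--Tucker (KKT) conditions at the oracle fit, and compares this fit in turn with overfitted, underfitted and otherwise misspecified models. For the first comparison the response is split into seven terms, one of which is split into ten more.

We replace these layers by three lemmas. The first approximates the loadings by a spline that is adapted to the filtration, so that jumps, drift, truncation and approximation error form a single remainder, which is bounded once in Euclidean norm. The second bounds an exponential moment of a statistic that measures how far the empirical second moments on each knot interval are from their predictable counterparts. This one statistic controls both the noise that a submodel can fit and the signal that it must miss. The third lemma is deterministic. It rounds the small blocks of any competing fit at random, and thereby turns a bound for submodels into a bound in terms of the TLP.

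The statement in KY needs one correction. Write $\lambda_n$ and $\tau_n$ for the height and the cutoff of the TLP, $\Delta_n$ for the sampling interval, and $K_n$ for the spline dimension. The conditions of KY allow $\lambda_n/\tau_n$ to be of smaller order than $\sqrt{\Delta_nK_n}$, and the oracle property then fails even for independent Brownian motions. No proof of the unamended statement is therefore possible. We show that, under their conditions, the property holds throughout their model class if and only if $\lambda_n/\tau_n$ dominates $\sqrt{\Delta_nK_n}$. Their central limit theorem for a fixed number of covariates is neither used nor treated here.

Our argument draws on three lines of work. The first is high-frequency regression. The model is that of \citet{akx}, truncation goes back to \citet{mancini}, and our moment bounds for jumps are of the kind collected in \citet{jp}. More recently, \citet{zhu} studies screening for the covariates that are active at one point in time, which is a different target. We know of no argument for the present theorem other than that of KY.

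The second concerns global minimizers under concave penalties. The closest results are those of \citet{spzz} for linear models and \citet{xuequ} for varying-coefficient models, both for the TLP with discrete-time data. Our separation condition resembles that of \citet{spzz}. Our key inequality has the form of the null-consistency condition of \citet{zz}, and we use it as they do to bound the prediction error and the penalty. We derive it by Maurey's sampling argument \citep{pisier}, which \citet{oliveira} uses in a similar way to pass from sparse to general vectors. That a steep enough continuous penalty can preserve the global minimizers of an $\ell_0$-penalized criterion is known from \citet{soubies}.

The third is the concentration of Gram matrices. We compare empirical and theoretical norms one knot interval at a time, as in \citet{huang}, by the covering argument presented in \citet{vershynin}. Since the dimension can be nearly exponential in the sample size, some submodels may be degenerate on some intervals. We therefore control the sum of the deviations over the intervals, and not their maximum.

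Section~\ref{sec:model} describes the model. Section~\ref{sec:results} defines the estimator and states the results, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Continuous-Time Regression Model}\label{sec:model}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$, a response $Y$ is related to $p$ covariates $X=(X_1,\dots,X_p)^\top$ and a residual $Z$ by
\begin{equation}
Y_t=Y_0+\int_0^t\beta_{s-}^\top dX_s^c+\sum_{0<s\le t}(\beta^J_{s-})^\top\Delta X_s+Z_t,
\end{equation}
where $X^c$ is the continuous part of $X$, $\Delta X_s=X_s-X_{s-}$, and
\begin{align*}
dX_t&=b_t\,dt+\sigma_t\,dW_t+\textstyle\int\delta(t,x)\,\mu(dt,dx),\\
dZ_t&=\widetilde b_t\,dt+\widetilde\sigma_t\,d\widetilde W_t+\textstyle\int\widetilde\delta(t,x)\,\widetilde\mu(dt,dx),\\
d\beta_t&=b^\beta_t\,dt+\sigma^\beta_t\,dW^\beta_t+\textstyle\int\delta^\beta(t,x)\,\mu^\beta(dt,dx).
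\end{align*}
Here $W,\widetilde W,W^\beta$ are Brownian motions, and $\mu,\widetilde\mu,\mu^\beta$ are Poisson random measures with compensators $dt\otimes F$, $dt\otimes\widetilde F$, $dt\otimes F^\beta$. No independence among them is assumed. Drifts and volatilities are progressively measurable, jump sizes are predictable, and $\beta^J$ is adapted and c\`adl\`ag. We write $c=\sigma\sigma^\top$.

The pair $(Y,X)$ is sampled at $t_i=i\Delta_n$, $0\le i\le n=\lfloor T/\Delta_n\rfloor$, with $T$ fixed and $\Delta_n\to0$. For any process $H$ we put $\Delta_i^nH=H_{t_i}-H_{t_{i-1}}$. The dimension $p=p_n$ may grow with $n$.

\begin{assumption}\label{as:bounds}
There are $r\in[0,1)$, stopping times $T_\ell\uparrow\infty$ and constants $L_\ell\ge1$, none depending on $n$, such that for all $t<T_\ell$ and $j\le p$:
\begin{itemize}
\item[(i)] $|b_{j,t}|$, $|\widetilde b_t|$, $|\widetilde\sigma_t|$, $\|\beta_t\|$, $\|\beta^J_t\|$, $\|b^\beta_t\|$ and $\|\sigma^\beta_t\|$ are at most $L_\ell$;
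\item[(ii)] the eigenvalues of $c_t$ lie in $[L_\ell^{-1},L_\ell]$;
\item[(iii)] $\int(|\delta_j(t,\cdot)|^r\wedge1)\,dF$, $\int(|\widetilde\delta(t,\cdot)|^r\wedge1)\,d\widetilde F$ and $\int(\|\delta^\beta(t,\cdot)\|^r\wedge1)\,dF^\beta$ are at most $L_\ell$, where $0^0=0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:sparse}
$\langle X_j^c,Z^c\rangle=0$ for every $j$. For some $1\le q<p$, we have $\beta_j=\beta_j^J=0$ for $j>q$, and $\|\beta_j\|_{L^2}^2=\int_0^T\beta_{j,t}^2\,dt>0$ almost surely for $j\le q$. Neither $q$ nor $\beta_1,\dots,\beta_q$ depends on $n$.
\end{assumption}

These assumptions follow from Assumptions~1--3 and the sparsity conditions of KY, with constants uniform in $n$ as in their proofs. They are weaker in three ways. The process $c$ need not be a semimartingale, $X$ and $Z$ may jump together, and the drift and jumps of $X$ are bounded only coordinate by coordinate.

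\section{Estimation Method and Theoretical Results}\label{sec:results}

Section~\ref{sec:est} recalls the estimator, Section~\ref{sec:approx} reduces the model to a linear regression with a small remainder, and Section~\ref{sec:sel} states the oracle property and its exact range of validity.

\subsection{Estimation Method}\label{sec:est}

Fix a degree $d$ and knots $0=v_0<\dots<v_{N_n+1}=T$ whose spacings have bounded ratios. Let $B^{(1)},\dots,B^{(K_n)}$, with $K_n=N_n+d+1\to\infty$, be the associated B-splines. They are linearly independent and nonnegative, and they sum to one. Each is a polynomial of degree at most $d$ on every knot interval and is supported on at most $d+1$ consecutive intervals \citep{deboor}. We use no other property.

With a threshold $u_n\asymp\Delta_n^\varpi$, $0<\varpi<1/2$, the truncated increments are
\[
\bY_i=\Delta_i^nY\,\ind_{\{|\Delta_i^nY|\le u_n\}},\qquad
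\bX_{ij}=\Delta_i^nX_j\,\ind_{\{|\Delta_i^nX_j|\le u_n\}}.
\]
Let $\bR_j$ be the $n\times K_n$ matrix with entries $B^{(k)}_{t_{i-1}}\bX_{ij}$, and let $\bR=(\bR_1,\dots,\bR_p)$. For $\bg=(\gamma_1^\top,\dots,\gamma_p^\top)^\top\in\R^{pK_n}$, the penalized criterion is
\begin{equation}\label{eq:Q}
Q_n^*(\bg)=\frac12\|\bY-\bR\bg\|^2+\lambda_n\sum_{j=1}^p\min\left(\frac{\|\bR_j\gamma_j\|}{\tau_n},\,1\right),
\end{equation}
where $\lambda_n,\tau_n>0$. Since $\|\bR_j\gamma_j\|^2=\gamma_j^\top\mathbf W_j\gamma_j$ with $\mathbf W_j=\bR_j^\top\bR_j$, this is the criterion with component-wise truncation that KY analyze in the proofs of their Theorems~4 and~5. Remark~\ref{rem:rows} covers the variant that discards entire sampling intervals.

The oracle estimator $\widehat{\bg}^\circ$ minimizes $\|\bY-\bR\bg\|$ subject to $\gamma_j=0$ for $j>q$. The penalized estimator $\widehat{\bg}^*$ is a global minimizer of $Q_n^*$. The criterion depends on $\gamma_j$ only through $\bR_j\gamma_j$, so we take $\widehat\gamma_j^*$ orthogonal to the null space of $\bR_j$.\footnote{Some such convention is needed when $p$ is very large, since a redundant covariate may then have all of its increments in the first knot interval truncated. The last part of Theorem~\ref{th:main} shows that the convention plays no role when $\Delta_nK_n\log p\to0$.}

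\subsection{Spline Approximations}\label{sec:approx}

Let $s_k$ be the left endpoint of the support of $B^{(k)}$, and define
\begin{equation}
\overline\beta_t=\sum_{k=1}^{K_n}B_t^{(k)}\beta_{s_k},\qquad
\bZ_i=\int_{t_{i-1}}^{t_i}\widetilde\sigma_s\,d\widetilde W_s.
\end{equation}
Let $\overline{\bg}$ be the vector of spline coefficients of $\overline\beta$; its blocks vanish for $j>q$. KY use a quasi-interpolant of this kind to bound the error of an orthogonal projection of $\beta$. We work with it directly. The choice of left endpoints makes $\overline\beta$ adapted, so that the It\^o isometry applies.

\begin{lemma}\label{lem:approx}
Let Assumptions~\ref{as:bounds} and~\ref{as:sparse} hold and $\Delta_nK_n\to0$. Then
\begin{equation}\label{eq:linear}
\bY=\bR\overline{\bg}+\bZ+\bm\Xi,\qquad\text{where }\|\bm\Xi\|^2=O_p(K_n^{-1}+u_n^{2-r}),
\end{equation}
and $\Delta_n\sum_{i=1}^n\overline\beta_{j,t_{i-1}}^2\pto\|\beta_j\|_{L^2}^2$ for each $j\le q$.
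\end{lemma}

\subsection{Model Selection with Penalized Regressions}\label{sec:sel}

The amount by which a redundant block can reduce the squared loss is governed by
\begin{equation}
\zeta_n=\Delta_n(K_n+\log p)+u_n^{2-r}.
\end{equation}
The height of the penalty has to dominate $\zeta_n$, and its slope has to dominate $\sqrt{\zeta_n}$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:bounds} and~\ref{as:sparse} hold, $\Delta_nK_n\log K_n\to0$ and $K_n\sqrt{\Delta_n}\to\infty$. Suppose that
\begin{equation}\label{eq:tuning}
\lambda_n\to0,\qquad\tau_n\to0,\qquad\frac{\lambda_n}{\zeta_n}\to\infty,\qquad\frac{\lambda_n}{\tau_n\sqrt{\zeta_n}}\to\infty.
\end{equation}
Then, with probability tending to one, $\widehat{\bg}^\circ$ is unique, and the global minimizers of $Q_n^*$ are exactly the vectors with $\gamma_j=\widehat\gamma_j^\circ$ for $j\le q$ and $\bR_j\gamma_j=0$ for $j>q$. In particular,
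\begin{equation}\label{eq:oracle}
\PP(\widehat{\bg}^*=\widehat{\bg}^\circ)\to1.
\end{equation}
If also $\Delta_nK_n\log p\to0$, then all $\bR_j$ have full column rank with probability tending to one.
\end{theorem}

The proof bounds the spurious fit of every set of redundant blocks at once. KY instead bound the fit of a single block and add up the bounds. That step is not valid for general designs, because two nearly collinear columns can together fit a direction that is almost orthogonal to each of them.

We now turn to the hypotheses of Theorem~5 in KY. Besides $p\to\infty$, they are
\begin{gather}
\Delta_nK_n\log K_n\to0,\quad\frac{K_n\sqrt{\Delta_n}}{\log K_n}\to\infty,\quad\frac1{2(2-r)}<\varpi<\frac12,\quad\lambda_n\to0,\quad\tau_n\to0,\label{eq:ky1}\\
\frac{\lambda_n}{\tau_n}\bigg/\left(\sqrt{\frac{\Delta_n\log(pK_n)}{K_n}}+u_n\log(pK_n)+u_n^{1-r/2}\right)\to\infty,\label{eq:ky2}\\
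\Delta_n^{(1-\varpi(2-r))\vee2\varpi r}(K_n+\log p)\to\infty,\qquad\frac{\lambda_n}{\Delta_n(K_n+\log p)}\to\infty.\label{eq:ky3}
\end{gather}

\begin{theorem}\label{th:sharp}
Let \eqref{eq:ky1}--\eqref{eq:ky3} hold. Then \eqref{eq:oracle} holds in every model satisfying Assumptions~\ref{as:bounds} and~\ref{as:sparse} if and only if
\begin{equation}\label{eq:missing}
\frac{\lambda_n}{\tau_n\sqrt{\Delta_nK_n}}\to\infty.
\end{equation}
More precisely, let $X=W$ and $Y=X_1+\dots+X_q+\varsigma\widetilde W$, where $(W,\widetilde W)$ is a standard Brownian motion in $\R^{p+1}$ and $\varsigma>0$. Along any subsequence on which the ratio in \eqref{eq:missing} has a limit below $\varsigma$, the probability that $\widehat{\bg}^\circ$ is a local minimizer of $Q_n^*$ tends to zero.
\end{theorem}

This Brownian model satisfies all the assumptions of KY, and \eqref{eq:missing} does not follow from \eqref{eq:ky1}--\eqref{eq:ky3}. For example, take $T=1$, $r=0$ and
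\[
\Delta_n=n^{-1},\quad u_n=n^{-0.4},\quad K_n=\lceil n^{0.6}\rceil,\quad p=q+\lceil n^{0.1}\rceil,\quad\lambda_n=n^{-0.35},\quad\tau_n=n^{-0.05}.
\]
Then \eqref{eq:ky1}--\eqref{eq:ky3} hold, while the ratio in \eqref{eq:missing} is of order $n^{-0.1}$. This contradicts Theorems~4 and~5 of KY as stated. The example does not depend on how truncation is implemented, because $\max_i(\|\Delta_i^nX\|+|\Delta_i^nY|)=o_p(u_n)$.

The discrepancy arises in the KKT condition for a redundant block. The norm dual to $(\gamma^\top\mathbf W_j\gamma)^{1/2}$ is formed with $\mathbf W_j^{-1}$, whereas KY form it with $\mathbf W_j$, which loses a factor of order $K_n$. The corrected level $\sqrt{\Delta_n(K_n+\log p)}$ is the familiar one for the group LASSO \citep{lounici}. The correction restricts neither the model nor the dimension, since \eqref{eq:missing} follows from \eqref{eq:ky3} whenever $\tau_n=O(\sqrt{\lambda_n})$.

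\section{Conclusions}\label{sec:concl}

The oracle property of the estimator of \citet{ky} rests on two facts: no set of redundant blocks fits much noise, and no small model that omits a relevant block comes close to the signal. One exponential moment bound gives both, and randomized rounding carries them over to the TLP. The proof also identifies the one condition that has to be added to the original tuning requirements.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{Proofs}\label{app}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\E_{i-1}$, $\PP_{i-1}$ for conditioning on $\mathcal F_{t_{i-1}}$. Let $\Ao=\{1,\dots,q\}$. For $A\subseteq\{1,\dots,p\}$, let $\cV_A$ be the span of the columns of $\bR_j$, $j\in A$, and $\bP_A$ the orthogonal projection onto it. The oracle residual is $\res=\bY-\bP_{\Ao}\bY$. The positive constants $C$ (large) and $\kappa$ (small) may vary between occurrences. They are independent of $n$, $p$, the indices $i,j,k$ and the set $A$. Throughout, $n$ is sufficiently large.

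\paragraph{Localization.}
Fix $\ell$ and put $L=L_\ell$. After time $T_\ell$, replace $\sigma$ by $(\mathbf I_p,0)$, and set $\beta^J$ and the other coefficients of $X$ and $Z$ to zero. Replace $\beta_t$ by the projection of $\beta_{t\wedge T_\ell}$ onto the ball of radius $L$, which can only shorten its last jump. The data are unchanged on $\{T_\ell>T\}$, an event whose probability tends to one with $\ell$ and does not depend on $n$. We may therefore assume that the bounds of Assumption~\ref{as:bounds} hold on all of $[0,T]$ with constant $L$. The positivity of $\|\beta_j\|_{L^2}$ will be needed only on $\{T_\ell>T\}$.

Two standard estimates follow. If $M$ is a continuous local martingale with $d\langle M\rangle_t\le C\,dt$, the exponential supermartingale gives $\E_{i-1}\exp(y\Delta_i^nM/\sqrt{\Delta_n})\le e^{Cy^2}$ for all real $y$. Hence
\begin{equation}\label{eq:subg}
\E_{i-1}\exp\bigl(\kappa(\Delta_i^nM)^2/\Delta_n\bigr)\le2.
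\end{equation}
Next, let $H$ be $Y$, $X_j$ or $\beta$, and put $J_{s,t}=\sum_{s<s'\le t}\|\Delta H_{s'}\|$. For $0<y\le1$ we have $J_{s,t}^2\wedge y^2\le y\sum(\|\Delta H_{s'}\|\wedge y)\le y^{2-r}\sum(\|\Delta H_{s'}\|^r\wedge1)$. Assumption~\ref{as:bounds}(iii) therefore gives
\begin{equation}\label{eq:jump}
\E[J_{s,t}^2\wedge y^2\mid\mathcal F_s]\le C(t-s)\,y^{2-r}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:approx}}

Let $H$ be $Y$ or $X_j$. Write $\Delta_i^nH=m+a$, where $m$ is the Brownian integral over $(t_{i-1},t_i]$ and $a$ collects the drift and the jumps, so that $|a|\le C\Delta_n+J_{t_{i-1},t_i}$. The error $e_i(H)=\Delta_i^nH\,\ind_{\{|\Delta_i^nH|\le u_n\}}-m$ satisfies
\[
|e_i(H)|\le2(|a|\wedge u_n)+3|m|\,\ind_{\{|m|>u_n/2\}}.
\]
Indeed, if $|m+a|\le u_n$, then $e_i(H)=a$ and $|a|\le u_n+|m|$. Otherwise $e_i(H)=-m$, and $|m|\le u_n/2$ forces $|a|>u_n/2\ge|m|$. By \eqref{eq:subg} and $\varpi<1/2$, the last term in the display has conditional second moment at most $C\Delta_n^2$. Applying \eqref{eq:jump} with $y=u_n$ and with $y=\sqrt{\Delta_n}$, we obtain
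\begin{equation}\label{eq:trunc}
\E_{i-1}[e_i(H)^2]\le C\Delta_nu_n^{2-r},\qquad
\E_{i-1}[e_i(H)^2\wedge\Delta_n]\le C\Delta_n^{2-r/2}.
\end{equation}

Since $\beta$ is bounded, \eqref{eq:jump} with $y=1$ gives $\E\|\beta_t-\beta_s\|^2\le C|t-s|$. Now $\overline\beta_t$ is a convex combination, with deterministic weights, of values $\beta_s$ with $t-C/K_n\le s\le t$. Thus $\overline\beta$ is bounded and adapted, and $\E\|\beta_s-\overline\beta_{t_{i-1}}\|^2\le C/K_n$ for $s\in[t_{i-1},t_i]$. This proves the last claim of the lemma. Finally,
\[
\bm\Xi_i=e_i(Y)-\sum_{j\le q}\overline\beta_{j,t_{i-1}}e_i(X_j)+\int_{t_{i-1}}^{t_i}(\beta_{s-}-\overline\beta_{t_{i-1}})^\top\sigma_s\,dW_s,
\]
so \eqref{eq:trunc} and the It\^o isometry give $\E\|\bm\Xi\|^2\le C(u_n^{2-r}+K_n^{-1})$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Rounding.}
The first lemma holds for any vector $\bY$ and any matrices $\bR_j$.

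\begin{lemma}\label{lem:round}
Put $\eta=\frac12\min(\sqrt{\lambda_n},\lambda_n/\tau_n)$, and suppose that
\begin{itemize}
\item[(a)] $\|\bP_{\Ao\cup A}\res\|\le\eta\sqrt{|A|}$ for every $A\subseteq\{q+1,\dots,p\}$;
\item[(b)] $\dist(\bP_{\Ao}\bY,\cV_A)>2\sqrt{q\lambda_n}+2q\tau_n$ for every $A$ with $|A|\le2q$ and $\Ao\not\subseteq A$.
\end{itemize}
Then $\bg$ minimizes $Q_n^*$ if and only if $\bR\bg=\bP_{\Ao}\bY$ and $\bR_j\gamma_j=0$ for all $j>q$.
\end{lemma}

\begin{proof}
Fix $\bg$, and put $f_j=\bR_j\gamma_j$, $\rho_j=\min(\|f_j\|/\tau_n,1)$ and $h=\bR\bg-\bP_{\Ao}\bY$. Draw a random set $S$ by including each $j>q$ independently with probability $\pi_j=\min(\|f_j\|/(2\eta),1)$, and define
\[
h_S=\sum_{j\le q}f_j+\sum_{j\in S}\frac{f_j}{\pi_j}-\bP_{\Ao}\bY\ \in\ \cV_{\Ao\cup S}.
\]
With $\E_S$ denoting the average over $S$ alone,
\[
\E_Sh_S=h,\qquad\E_S|S|=\sum_{j>q}\pi_j,\qquad\E_S\|h_S\|^2=\|h\|^2+4\eta^2\sum_{j>q}\pi_j(1-\pi_j).
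\]
By (a), $\res^\top h_S\le\eta\sqrt{|S|}\,\|h_S\|\le\frac14\|h_S\|^2+\eta^2|S|$. We average over $S$ and use $2\eta^2\pi_j=\min(\eta\|f_j\|,2\eta^2)\le\lambda_n\rho_j/2$ to get
\[
\res^\top h\le\frac14\|h\|^2+\frac{\lambda_n}2\sum_{j>q}\rho_j.
\]
Since $\bY-\bR\bg=\res-h$, it follows that
\begin{equation}\label{eq:basic}
Q_n^*(\bg)-\frac12\|\res\|^2\ \ge\ \frac14\|h\|^2+\lambda_n\sum_{j\le q}\rho_j+\frac{\lambda_n}2\sum_{j>q}\rho_j.
\end{equation}

Suppose that the left side of \eqref{eq:basic} is at most $q\lambda_n$. Then $\|h\|\le2\sqrt{q\lambda_n}$ and $\sum_j\rho_j\le2q$. The set $A=\{j:\rho_j=1\}$ thus has at most $2q$ elements, and
\[
\dist(\bP_{\Ao}\bY,\cV_A)\le\|h\|+\sum_{j\notin A}\tau_n\rho_j\le2\sqrt{q\lambda_n}+2q\tau_n.
\]
By (b), $\rho_j=1$ for all $j\le q$. Now \eqref{eq:basic} forces $h=0$ and $f_j=0$ for $j>q$, and its left side equals $q\lambda_n$. Conversely, vectors $\bg$ with $h=0$ and $f_j=0$ for $j>q$ exist, and for each of them the left side is at most $q\lambda_n$. They are therefore exactly the minimizers.
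\end{proof}

\paragraph{Concentration on knot intervals.}
Call $\cI_k=\{i\le n:t_{i-1}\in[v_{k-1},v_k)\}$ the $k$th cell. There are at most $K_n$ cells, of sizes $m_k\asymp(\Delta_nK_n)^{-1}$. For a vector-valued function $g$, put $g_i=g(t_{i-1})$ and $\|g\|_k^2=m_k^{-1}\sum_{i\in\cI_k}\|g_i\|^2$. If the coordinates of $g$ are polynomials of degree at most $d$, then
\begin{equation}\label{eq:poly}
\max_{i\in\cI_k}\|g_i\|^2\le C\|g\|_k^2.
\end{equation}
It suffices to check this for one coordinate. Map the grid points affinely to $1/m_k,2/m_k,\dots,1$. The empirical Gram matrix of $1,t,\dots,t^d$ then converges to the positive definite Gram matrix in $L^2[0,1]$, which gives \eqref{eq:poly}.

Fix a nonempty set $A$, and define the normalized increments
\[
x_i=\frac{(\bX_{ij})_{j\in A}}{\sqrt{\Delta_n}},\qquad
\xi_i=\frac1{\sqrt{\Delta_n}}\left(\int_{t_{i-1}}^{t_i}\sigma_s\,dW_s\right)_{\!A},\qquad
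z_i=\frac{\bZ_i}{\sqrt{\Delta_n}}.
\]
We set aside the rows in which $x_i$ is far from its Brownian part $\xi_i$. To this end, put
\[
w_i=\ind_{\{\|x_i-\xi_i\|\le1\}},\qquad
U_i=w_i\begin{pmatrix}x_i\\z_i\end{pmatrix},\qquad
V_i=\begin{pmatrix}\xi_i\\z_i\end{pmatrix},\qquad
\Sigma_i=\E_{i-1}[V_iV_i^\top].
\]
Let $G_k=G_k(A)$ be the norm, with respect to $\|\cdot\|_k$, of the symmetric bilinear form
\begin{equation}\label{eq:form}
(\phi,\phi')\longmapsto\frac1{m_k}\sum_{i\in\cI_k}\phi_i^\top(U_iU_i^\top-\Sigma_i)\phi_i'
\end{equation}
on the $\R^{|A|+1}$-valued polynomials of degree at most $d$. With $\psi(y)=\min(y,y^2)$, the statistic that drives the proof is
\[
D(A)=\sum_km_k\psi(G_k)+\sum_{i=1}^n(1-w_i)z_i^2.
\]

\begin{lemma}\label{lem:conc}
Under the conditions of Theorem~\ref{th:main}, with probability tending to one,
\begin{equation}\label{eq:D}
D(A)\le C|A|(K_n+\log p)\qquad\text{for all nonempty }A.
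\end{equation}
Moreover, for fixed $y>0$, all large $n$, and every nonempty $A$ with $|A|\le q+1$,
\begin{equation}\label{eq:max}
\PP\Bigl(\max_kG_k(A)>y\Bigr)\le CK_n\exp\left(-\frac{\kappa\psi(y)}{\Delta_nK_n}\right)\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_i=\|x_i-\xi_i\|\wedge1$. The second bound in \eqref{eq:trunc}, summed over $j\in A$, gives
\begin{equation}\label{eq:theta}
\PP_{i-1}(w_i=0)\le\E_{i-1}\theta_i^2\le C|A|\Delta_n^{1-r/2}.
\end{equation}
For a unit vector $a$ we have $\E_{i-1}\exp(\kappa(a^\top V_i)^2)\le2$ by \eqref{eq:subg}. Checking the cases $w_i=0$ and $w_i=1$, we also have
\[
|a^\top U_i|\le1+|a^\top V_i|,\qquad|a^\top(U_i-V_i)|\le\theta_i(1+|a^\top V_i|).
\]
The first inequality gives $\E_{i-1}\exp(\kappa(a^\top U_i)^2)\le C$. Both together give $|(a^\top U_i)^2-(a^\top V_i)^2|\le2\theta_i(1+|a^\top V_i|)^2$, so by the Cauchy--Schwarz inequality and \eqref{eq:theta},
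\[
\bigl\|\E_{i-1}[U_iU_i^\top]-\Sigma_i\bigr\|\le\alpha:=C\bigl(|A|\sqrt{\Delta_n}\bigr)^{1/2}.
\]
Hence $G_k\le G_k'+\alpha$, where $G_k'$ is defined as $G_k$ but with $\E_{i-1}[U_iU_i^\top]$ in place of $\Sigma_i$.

Fix a polynomial $\phi$ with $\|\phi\|_k=1$. By \eqref{eq:poly}, the martingale differences $\chi_i=(\phi_i^\top U_i)^2-\E_{i-1}(\phi_i^\top U_i)^2$, $i\in\cI_k$, satisfy $\E_{i-1}e^{\kappa|\chi_i|}\le C$. A Taylor expansion then gives $\E_{i-1}e^{s\chi_i}\le e^{Cs^2}$ for $|s|\le\kappa$. Let $\mathcal G_k=\mathcal F_{t_{i-1}}$ for $i=\min\cI_k$. Successive conditioning and Markov's inequality yield Bernstein's bound
\[
\PP\Bigl(\Bigl|\sum_{i\in\cI_k}\chi_i\Bigr|>m_ky\Bigm|\mathcal G_k\Bigr)\le2e^{-\kappa m_k\psi(y)},\qquad y>0.
\]
The unit sphere of an $N$-dimensional Euclidean space has a $1/4$-net with at most $9^N$ points, and the norm of a symmetric form is at most twice the largest absolute value of its quadratic form on such a net \citep[Lemmas~5.2 and~5.4]{vershynin}. With $N=(d+1)(|A|+1)$ we obtain
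\begin{equation}\label{eq:tail}
\PP(G_k'>y\mid\mathcal G_k)\le\exp\bigl(C|A|-\kappa m_k\psi(y)\bigr),\qquad y>0.
\end{equation}
For bounded $|A|$ we have $\alpha\to0$, so a union bound over the cells and $\Delta_nK_n\log K_n\to0$ prove \eqref{eq:max}.

We turn to the first sum in $D(A)$. Integrating \eqref{eq:tail} gives $\E[\exp(\kappa m_k\psi(G_k'))\mid\mathcal G_k]\le e^{C|A|}$. Also, $\psi(G_k)\le2\psi(G_k')+2\alpha^2$, and $n\alpha^2\le C|A|K_n$ because $K_n\sqrt{\Delta_n}\to\infty$. Conditioning cell by cell,
\[
\E\exp\Bigl(\kappa\sum_km_k\psi(G_k)\Bigr)\le e^{C|A|K_n}.
\]
For the second sum, H\"older's inequality with exponent $2-r>1$, together with \eqref{eq:subg} and \eqref{eq:theta}, gives
\[
\E_{i-1}e^{\kappa(1-w_i)z_i^2}\le1+\E_{i-1}\bigl[(1-w_i)e^{\kappa z_i^2}\bigr]\le1+C\,\PP_{i-1}(w_i=0)^{1/(2-r)}\le1+C|A|\sqrt{\Delta_n}.
\]
Conditioning row by row, $\E\exp(\kappa\sum_i(1-w_i)z_i^2)\le e^{C|A|K_n}$. By the Cauchy--Schwarz inequality, $\E e^{\kappa D(A)}\le e^{C|A|K_n}$. With these values of $\kappa$ and $C$,
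\[
\PP\bigl(\kappa D(A)>|A|\{(C+1)K_n+\log p\}\bigr)\le(pe^{K_n})^{-|A|}.
\]
The sum of the right side over all nonempty $A$ is $(1+e^{-K_n}/p)^p-1\to0$, which proves \eqref{eq:D}.
\end{proof}

It remains to read off the hypotheses of Lemma~\ref{lem:round}. By Assumption~\ref{as:sparse}, $\E_{i-1}[\xi_iz_i]=0$, so $\Sigma_i$ is block diagonal. Its first block has eigenvalues at least $1/L$, and its last entry is at most $L^2$. Let $g$ be any $\R^A$-valued spline. Evaluating \eqref{eq:form} at $(g,0)$ and $(0,1)$ gives
\begin{equation}\label{eq:cell}
\begin{gathered}
\sum_{i\in\cI_k}w_i(g_i^\top x_i)^2\ge m_k(L^{-1}-G_k)\|g\|_k^2,\\
\Bigl|\sum_{i\in\cI_k}w_iz_i\,g_i^\top x_i\Bigr|\le m_kG_k\|g\|_k,\qquad
\sum_{i\in\cI_k}w_iz_i^2\le m_k(L^2+G_k).
\end{gathered}
\end{equation}
Call a cell \emph{good} for $A$ if $G_k(A)\le1/(2L)$, and \emph{bad} otherwise.

\paragraph{(i) Spurious fit.}
The elements of $\cV_A$ are the vectors $(\sqrt{\Delta_n}\,g_i^\top x_i)_{i\le n}$, so
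\[
\|\bP_A\bZ\|^2=\sup_{f\in\cV_A}\bigl(2\bZ^\top f-\|f\|^2\bigr)=\Delta_n\sup_g\sum_{i=1}^n\bigl\{2z_i\,g_i^\top x_i-(g_i^\top x_i)^2\bigr\}.
\]
Each summand is at most $z_i^2$, so the rows with $w_i=0$ contribute at most $\sum_i(1-w_i)z_i^2$. By \eqref{eq:cell}, the remaining rows of a bad cell contribute at most $m_k(L^2+G_k)\le Cm_k\psi(G_k)$. Those of a good cell contribute at most
\[
m_k\Bigl(2G_k\|g\|_k-\frac{\|g\|_k^2}{2L}\Bigr)\le2Lm_kG_k^2=2Lm_k\psi(G_k).
\]
Therefore $\|\bP_A\bZ\|^2\le C\Delta_nD(A)$, which is at most $C|A|\zeta_n$ on the event \eqref{eq:D}. Moreover, $\|\bm\Xi\|^2=O_p(\zeta_n)$ by Lemma~\ref{lem:approx}, since $K_n^{-1}=o(\Delta_nK_n)$. As $\bR\overline{\bg}\in\cV_{\Ao}$, we have, uniformly over nonempty $A\subseteq\{q+1,\dots,p\}$,
\[
\|\bP_{\Ao\cup A}\res\|=\|(\bP_{\Ao\cup A}-\bP_{\Ao})(\bZ+\bm\Xi)\|\le\|\bP_{\Ao\cup A}\bZ\|+\|\bm\Xi\|\le\sqrt{|A|}\;O_p(\sqrt{\zeta_n}).
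\]
For $A=\varnothing$ the left side is zero. Since $\eta/\sqrt{\zeta_n}\to\infty$ by \eqref{eq:tuning}, hypothesis (a) holds with probability tending to one.

\paragraph{(ii) Separation.}
Let $|A|\le2q$, $j\in\Ao\setminus A$ and $f\in\cV_A$. The vector $\bR\overline{\bg}-f$ lies in $\cV_{A\cup\Ao}$ and is generated by a spline $g$ whose $j$th coordinate is $\overline\beta_j$. The cells that are bad for $A\cup\Ao$ contain at most $4L^2D(A\cup\Ao)$ rows in total. Since $\overline\beta$ is bounded, the first bound in \eqref{eq:cell} gives, on the event \eqref{eq:D},
\[
\|\bR\overline{\bg}-f\|^2\ \ge\ \frac{\Delta_n}{2L}\sum_{k\text{ good}}\,\sum_{i\in\cI_k}\overline\beta_{j,t_{i-1}}^2\ \ge\ \frac{\Delta_n}{2L}\sum_{i=1}^n\overline\beta_{j,t_{i-1}}^2-C\zeta_n.
\]
By \eqref{eq:tuning}, $\zeta_n\to0$, and by step (i), $\|\bP_{\Ao}\bY-\bR\overline{\bg}\|\le\|\bP_{\Ao}\bZ\|+\|\bm\Xi\|=o_p(1)$. Lemma~\ref{lem:approx} now shows that, uniformly over these sets $A$,
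\[
\dist(\bP_{\Ao}\bY,\cV_A)\ge(2L)^{-1/2}\min_{j\le q}\|\beta_j\|_{L^2}-o_p(1).
\]
The minimum is positive and does not depend on $n$, while $\lambda_n,\tau_n\to0$. Thus hypothesis (b) holds with probability tending to one.

\paragraph{(iii) Identifiability.}
Suppose that every cell is good for $A$. If a spline $g$ satisfies $g_i^\top x_i=0$ for all $i$, then \eqref{eq:cell} shows that it vanishes at $m_k>d$ points of each knot interval, so $g=0$. Hence $(\bR_j)_{j\in A}$ has full column rank. By \eqref{eq:max}, this holds for $A=\Ao$ with probability tending to one, and then $\widehat{\bg}^\circ$ is unique. Lemma~\ref{lem:round} now gives the stated description of the minimizers, and \eqref{eq:oracle} follows. If $\Delta_nK_n\log p\to0$, the sum of the bounds \eqref{eq:max} over the $p$ singletons still tends to zero, which proves the last claim. \qed

\begin{remark}[Discarding sampling intervals]\label{rem:rows}
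Suppose that the $i$th squared residual in \eqref{eq:Q} is multiplied by an $\mathcal F_{t_i}$-measurable indicator $\iota_i$ with $\PP_{i-1}(\iota_i=0)\le C\Delta_n^{1-r/2}$. The same proof applies to the data $\iota_i\bY_i$ and $\iota_i\bX_{ij}$. The bound \eqref{eq:theta} persists, \eqref{eq:linear} holds on the retained rows, and the projections ignore the other rows. The penalty may still be computed from all rows, since this only increases the left side of \eqref{eq:basic} and leaves the oracle's penalty at most $q\lambda_n$. This covers the rule that discards an interval whenever $Y$ or some $X_j$ moves by more than $u_n$, provided that $\log p=o(u_n^2/\Delta_n)$ and Assumption~\ref{as:bounds}(iii) holds for $\|\delta\|$, as it does in KY. Indeed, \eqref{eq:subg} and \eqref{eq:jump} with $H=X$ and $H=Y$ then give $\PP_{i-1}(\iota_i=0)\le C\Delta_nu_n^{-r}+Cpe^{-\kappa u_n^2/\Delta_n}$. For much larger $p$ that rule can discard every observation.
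\end{remark}

\subsection{Proof of Theorem~\ref{th:sharp}}

\paragraph{Sufficiency.}
The first condition in \eqref{eq:ky3} implies $u_n^{2-r}=o(\Delta_n(K_n+\log p))$, so the second gives $\lambda_n/\zeta_n\to\infty$. Since $\sqrt{\Delta_n}\le u_n$,
\[
\sqrt{\zeta_n}\le\sqrt{\Delta_nK_n}+u_n\log(pK_n)+u_n^{1-r/2},
\]
which is $o(\lambda_n/\tau_n)$ by \eqref{eq:missing} and \eqref{eq:ky2}. The other conditions of Theorem~\ref{th:main} are contained in \eqref{eq:ky1}.

\paragraph{Necessity.}
Consider the Brownian model, and put $j=q+1$ and $A=\Ao\cup\{j\}$. With probability tending to one, no increment of $Y,X_1,\dots,X_j$ is truncated. On this event all $w_i$ equal one and, because constants are splines, $\res=\bZ-\bP_{\Ao}\bZ$. The proof of \eqref{eq:max} does not use \eqref{eq:tuning}, so $G=\max_kG_k(A)\pto0$. We may thus also assume that every cell is good for $A$, and in particular that $\dim\cV_{\{j\}}=K_n$.

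Let $f\in\cV_{\{j\}}$ and $f'\in\cV_{\Ao}$ be generated by $\R^A$-valued splines $g$ and $g'$ with disjoint sets of nonzero coordinates. The first block of $\Sigma_i$ is the identity, so \eqref{eq:form}, the Cauchy--Schwarz inequality and \eqref{eq:cell} give
\[
|f^\top f'|\le G\Delta_n\sum_km_k\|g\|_k\|g'\|_k\le2LG\,\|f\|\,\|f'\|.
\]
Hence $\|\bP_{\{j\}}\bP_{\Ao}\|\pto0$. Given $X$, the variables $\|\bP_{\{j\}}\bZ\|^2/(\varsigma^2\Delta_n)$ and $\|\bP_{\Ao}\bZ\|^2/(\varsigma^2\Delta_n)$ are chi-squared, with $\dim\cV_{\{j\}}$ and at most $qK_n$ degrees of freedom. It follows that $f^*=\bP_{\{j\}}\res$ satisfies
\[
\|f^*\|/\sqrt{\Delta_nK_n}\pto\varsigma.
\]
Starting from $\widehat{\bg}^\circ$, change block $j$ so that $\bR_j\gamma_j=sf^*$. For small $s>0$ the criterion changes by
\[
-s\|f^*\|\Bigl(\|f^*\|-\frac{\lambda_n}{\tau_n}\Bigr)+\frac{s^2}2\|f^*\|^2.
\]
Along the subsequence in the statement, $\|f^*\|>\lambda_n/\tau_n$ with probability tending to one. The change is then negative for all small $s$, so $\widehat{\bg}^\circ$ is not a local minimizer. If \eqref{eq:missing} fails, such a subsequence exists for some $\varsigma$, and \eqref{eq:oracle} fails in that model. \qed

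\end{document}
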